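\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\all}{\mathrm{all}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A Random Center Approach to Sparse Coordinate Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{SpEx} algorithm of Argov and Wagner~\cite{spex} rests on one theorem: a graph on points in $\R^d$ whose edges are short on average has a coordinate cut of small normalized cut value. Their proof is a reduction to Cheeger's inequality. We give a direct proof from an identity on three real numbers, Cauchy--Schwarz and AM--GM. It uses no matrices, no choice of coordinate and no median. The bound is printed in~\cite{spex} as $\sqrt R$, where $R$ is a ratio of mean squared distances. Owing to a dropped factor of~$2$, that bound is false for a single edge. We prove the corrected bound $\sqrt{2R}$ and show that its constant is optimal. The longer route through the textbook Cheeger inequality gives only $\sqrt{8R}$.
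\end{abstract}

\section{Introduction}

A clustering is easier to trust when the assignment of each point can be traced to a few of its features. Moshkovitz et al.~\cite{moshkovitz} formalized this by asking that the clusters be the leaves of a decision tree that tests one coordinate at a time. Argov and Wagner~\cite{spex} build such trees by placing a graph on the data and repeatedly cutting it along a coordinate. Their main theorem~\cite[Theorem~2.2]{spex} explains why a good cut is available. It bounds the best normalized cut value in terms of the ratio $R$ between the mean squared length of an edge and the mean squared distance of two independent points.

\medskip
\noindent\textbf{Limitations of current proofs.}
The proof in~\cite{spex} selects a coordinate, turns it into a Rayleigh quotient using two Laplacians, and cites Cheeger's inequality, which contains the main difficulty. The simplest proof of that inequality known to us is Trevisan's (see~\cite{spielman}). It shifts the coordinate to its median, checks that the shift does not increase the quotient, and analyzes a random threshold on each side of the median. The result concerns the smaller side of the cut, and converting it to the normalized cut takes one more step and loses a factor of~$2$.

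There is also a problem with the statement. The printed bound $\sqrt R$ is false, and the calculation in~\cite{spex} leads to $\sqrt{2R}$ once a missing factor is restored (Section~\ref{sec:constant}).

\medskip
\noindent\textbf{Our results.}
We prove the bound $\sqrt{2R}$ for every weighted graph and every dimension, and show that no smaller constant is possible. The idea is to center the random threshold at a \emph{random data point}. The center is then interchangeable with the two random points that the cut should separate. This symmetry evaluates the denominator of the normalized cut exactly, and all coordinates are handled at once. The complete proof is in Appendix~\ref{sec:mainproof}.

\subsection{Related Work}

The theorem of~\cite{spex} extends one of Dong et al.~\cite{dong} for nearest neighbor graphs. Averaging over thresholds and then applying Cauchy--Schwarz is the classical method for Cheeger inequalities, and we keep it. The closest argument to ours is Trevisan's, as presented in~\cite{spielman}, where the threshold $\tau$ has density proportional to $|\tau-c|$ for a median $c$. Averaging over the cuts of all coordinates together is the standard rounding of $\ell_1$ metrics; see~\cite[Lemma~2]{trevisan} and~\cite[Appendix~A.3]{spex}.

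Some works bound the spectral gap $\lambda$ directly by the minimum normalized cut $\Psi$. Lawler and Sokal~\cite{lawler} proved $\lambda\geq\Psi^2/8$. They already work with two independent points and without a median, by optimizing over a deterministic center. Montenegro~\cite[Corollary~4.3]{montenegro} used evolving sets to obtain $\lambda\geq2(1-\sqrt{1-\Psi^2/4})\geq\Psi^2/4$. Our contribution is the random center and the three-point symmetry that it creates. We have not found this argument, or its consequence $\lambda\geq\Psi^2/2$, proved in earlier work.

\section{Sparse Coordinate Cuts}

Let $G(X,E,w)$ be a finite undirected graph with nonnegative weights, not all zero. The degree of $x$ is $\sum_yw(x,y)$. For $S\subset X$, write $\vol_G(S)$ for the total degree of $S$ and $e_G(S,X\setminus S)$ for the total weight of the edges leaving $S$. Let $\pi$ be the distribution on $X$ proportional to the degrees. There are two natural distributions on ordered pairs $(x,y)$:
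\begin{itemize}
\item $\mathcal D_\adj$ gives $(x,y)$ probability $w(x,y)/\vol_G(X)$. It is symmetric, and both marginals are $\pi$.
\item $\mathcal D_\all$ draws $x$ and $y$ independently from $\pi$.
\end{itemize}
We indicate them by the subscripts $\adj$ and $\all$. The \emph{normalized cut} value of $S$ is
\begin{equation}\label{eq:psi}
\Psi_G(S)=\frac{e_G(S,X\setminus S)\cdot\vol_G(X)}{\vol_G(S)\cdot\vol_G(X\setminus S)}
=\frac{\Pr_\adj[S\text{ separates }x,y]}{\Pr_\all[S\text{ separates }x,y]} .
\end{equation}
The second equality holds because the two probabilities are $2e_G(S,X\setminus S)/\vol_G(X)$ and $2\pi(S)\pi(X\setminus S)$.

\subsection{The Random Center Approach}

\begin{definition}
For $X\subset\R^d$, a \emph{coordinate cut} is a set $S_{j,\tau}=\{x\in X:x_j\leq\tau\}$ with $j\in\{1,\ldots,d\}$ and $\tau\in\R$. It is \emph{valid} if it is neither empty nor all of $X$.
\end{definition}

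\begin{theorem}[Theorem 2.2 of \cite{spex}, with the optimal constant]\label{thm:main}
Let $G$ be a weighted graph on $X\subset\R^d$. Put $A=\E_\adj\norm{x-y}_2^2$ and $B=\E_\all\norm{x-y}_2^2$, and suppose that $R=A/B$ is defined, i.e., $B>0$. Then some valid coordinate cut satisfies
\[ \Psi_G(S_{j,\tau})\leq\sqrt{2R}. \]
\end{theorem}

The proof weights the cut $(j,\tau)$ by $m_j(\tau)=\E_{z\sim\pi}|\tau-z_j|$, the mean distance of its hyperplane from the data. Let $T=\sum_j\E_{x\sim\pi}m_j(x_j)^2$. The cuts that separate a random edge have expected weight at most $\sqrt{AT}$. Those that separate an independent pair have expected weight exactly $\frac12(T+B/2)$, which is at least $\sqrt{TB/2}$. Thus $T$ cancels in the ratio and never has to be estimated.

\subsection{The Constant}\label{sec:constant}

Take $X=\{0,1\}\subset\R$ with a single edge. Then $A=1$, $B=\frac12$ and $R=2$, while the only valid cut has $\Psi_G=2$. Theorem~\ref{thm:main} holds with equality, and the printed bound $\sqrt R$ fails.

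The discrepancy arises where $\E_\all$ is computed in~\cite[Appendix~A.1]{spex}. The sums there run over unordered pairs, and $\{x,y\}$ is given probability $\pi(x)\pi(y)$ instead of $2\pi(x)\pi(y)$. This replaces $B$ by $B/2$, so Theorem~\ref{thm:main} is exactly the statement that the corrected calculation leads to. The algorithms of~\cite{spex} do not depend on the constant.

One might hope to save the printed bound by assuming that $R$ is small, or by measuring cuts with
\[ h_G(S)=\frac{e_G(S,X\setminus S)}{\min\{\vol_G(S),\vol_G(X\setminus S)\}}, \]
which satisfies $h_G\leq\Psi_G\leq2h_G$. Neither change helps.

\begin{proposition}\label{prp:tight}
For every $c<\sqrt2$ and $\varepsilon>0$, there is a weighted path on a set $X\subset\R$ with $R<\varepsilon$ in which every valid coordinate cut $S$ has $\Psi_G(S)\geq h_G(S)>c\sqrt R$.
\end{proposition}

\section{Lens: Cheeger's Inequality}

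In~\cite{spex}, the theorem is deduced from Cheeger's inequality. With a direct proof available, that inequality becomes the special case $d=1$. Let $D_G$ be the diagonal matrix of degrees and $L_G$ the Laplacian.

\begin{corollary}\label{cor:cheeger}
Let $G(X,E,w)$ have no isolated vertices, and let $f:X\to\R$ be nonzero with $\E_\pi f=0$. Then some nonempty proper subset of the form $S=\{x:f(x)\leq\tau\}$ satisfies
\[ \Psi_G(S)\leq\sqrt{2\cdot\frac{f^\top L_Gf}{f^\top D_Gf}} . \]
In particular, the second smallest eigenvalue $\lambda$ of the normalized Laplacian and the minimum normalized cut $\Psi$ satisfy $\lambda\geq\Psi^2/2$.
\end{corollary}

This is the statement quoted without proof as~\cite[Theorem~A.3]{spex}. The textbook inequality~\cite{spielman} is weaker, since it has $h_G$ in place of $\Psi_G$. Used in the reduction of~\cite{spex}, it yields $\Psi_G\leq\sqrt{8R}$. The corollary also implies Montenegro's bound, because $1-\sqrt{1-s}\leq s$ for $s\in[0,1]$.

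This comparison shows why the proof becomes shorter. The textbook argument needs a median in order to know which side of a cut is smaller. By~\eqref{eq:psi}, the normalized cut does not distinguish between the sides. Working with it directly removes the median, the shift, the separate treatment of the two sides, and the conversion from $h_G$ to $\Psi_G$.

\paragraph{Conclusion and limitations.}
A random center gives a short proof of the coordinate cut theorem with the best possible constant. Like the theorem in~\cite{spex}, it concerns one cut, and it gives no approximation guarantee for a whole explanation tree.

\appendix

\section{Proofs}

Appendix~\ref{sec:mainproof} proves the main theorem and uses only~\eqref{eq:psi} from the text above. Appendices~\ref{sec:tightproof} and~\ref{sec:corproof} prove the two supplementary statements.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

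\begin{theorem}[Theorem~\ref{thm:main}, restated]
If $A=\E_\adj\norm{x-y}_2^2$ and $B=\E_\all\norm{x-y}_2^2>0$, then some valid coordinate cut has $\Psi_G(S_{j,\tau})\leq\sqrt{2A/B}$.
\end{theorem}

Write $I(a,b)=[\min\{a,b\},\max\{a,b\})$, so that $S_{j,\tau}$ separates $x,y$ exactly when $\tau\in I(x_j,y_j)$.

\begin{fact}\label{fct:three}
For all real $a,b,c$,
\[
2\int_{I(a,b)}|\tau-c|\,d\tau=|a-b|\,|a-c|+|b-a|\,|b-c|-|c-a|\,|c-b|+(c-a)(c-b).
\]
\end{fact}

Indeed, we may translate so that $c=0$. Both sides then equal $|a^2-b^2|$ if $ab\geq0$, and $a^2+b^2$ if $ab<0$.

\begin{proof}[Proof of the theorem]
Let $\Psi^*$ be the least value of $\Psi_G$ among coordinate cuts with positive volume on both sides. Such cuts are valid, and one exists because $B>0$. Define
\[
m_j(\tau)=\E_{z\sim\pi}|\tau-z_j|,\qquad
\rho(x,y)=\sum_{j=1}^d\int_{I(x_j,y_j)}m_j(\tau)\,d\tau,\qquad
T=\sum_{j=1}^d\E_{x\sim\pi}\bigl[m_j(x_j)^2\bigr].
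\]
Note that $T>0$ because $B>0$. By~\eqref{eq:psi}, every $j,\tau$ satisfies $\Psi^*\Pr_\all[\tau\in I(x_j,y_j)]\leq\Pr_\adj[\tau\in I(x_j,y_j)]$; the left side is zero if a side of the cut has no volume. Multiplying by $m_j(\tau)$, integrating over $\tau$ and summing over $j$ gives
\begin{equation}\label{eq:avg}
\Psi^*\cdot\E_\all\,\rho\leq\E_\adj\,\rho .
\end{equation}
To bound both expectations, we apply Fact~\ref{fct:three} to $(a,b,c)=(x_j,y_j,z_j)$, with $z\sim\pi$ independent of $(x,y)$, then sum over $j$ and take expectations. The left side becomes $2\,\E\rho$.

\emph{Adjacent pairs.} The last two terms in Fact~\ref{fct:three} have a nonpositive sum, and the first two contribute equally because $\mathcal D_\adj$ is symmetric. By Cauchy--Schwarz,
\begin{equation}\label{eq:adj}
\E_\adj\,\rho\leq\sum_{j=1}^d\E_\adj\bigl[|x_j-y_j|\,m_j(x_j)\bigr]\leq\sqrt{AT}.
\end{equation}

\emph{Independent pairs.} Now $x,y,z$ are i.i.d. Conditioning on $x$ shows that the first product in Fact~\ref{fct:three} contributes $T$. By symmetry, so do the second and third products. The fourth contributes $\E\langle z-x,z-y\rangle=\E\norm{z-\E z}_2^2=B/2$. By AM--GM,
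\begin{equation}\label{eq:all}
\E_\all\,\rho=\frac{T+T-T+B/2}{2}\geq\sqrt{TB/2}.
\end{equation}
Substituting~\eqref{eq:adj} and~\eqref{eq:all} into~\eqref{eq:avg} yields $\Psi^*\leq\sqrt{2A/B}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:tight}}\label{sec:tightproof}

We use a path with geometrically decaying weights, a familiar extremal example for Cheeger's inequality. Fix $r>1$ and let $X=\{\pm(r^i-1):0\leq i\leq n\}$. Join consecutive points, and give weight $r^{-2i}$ to the $i$-th edge on each side of the origin.

A valid coordinate cut $S$ cuts exactly one edge, say of weight $r^{-2i}$. The side not containing the origin has volume at most $r^{-2i}+2\sum_{k>i}r^{-2k}=r^{-2i}(r^2+1)/(r^2-1)$. Hence
\[ h_G(S)\geq\frac{r^2-1}{r^2+1}. \]
By symmetry $\E_\pi x=0$, so $B=2\,\E_\pi x^2=\E_\adj(x^2+y^2)$. Therefore
\[
R=\frac{n\,(1-r^{-1})^2}{\sum_{i=1}^n\bigl[(1-r^{-i})^2+(r^{-1}-r^{-i})^2\bigr]}
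\;\xrightarrow[n\to\infty]{}\;\frac{(r-1)^2}{r^2+1}.
\]
The lower bound on $h_G(S)/\sqrt R$ thus tends to $(r+1)/\sqrt{r^2+1}$. As $r\downarrow1$, this tends to $\sqrt2$, and the limit of $R$ tends to $0$. It suffices to take $r$ close to $1$ and then $n$ large. \qed

\subsection{Proof of Corollary~\ref{cor:cheeger}}\label{sec:corproof}

The proof in Appendix~\ref{sec:mainproof} does not require distinct vertices to have distinct positions. Apply it with $d=1$ and vertex $x$ placed at $f(x)$. Then $A=2f^\top L_Gf/\vol_G(X)$. Since $\E_\pi f=0$, also $B=2f^\top D_Gf/\vol_G(X)>0$. This proves the first claim. The second follows because $\lambda$ is the minimum of $f^\top L_Gf/f^\top D_Gf$ over such $f$. \qed

\end{document}
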